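# Worst-Case Class Sizes for t-Closeness with Unequal Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanitizing a table by t-closeness means grouping its rows into classes, each of which resembles the whole table in every sensitive attribute. Small classes are preferred, and each attribute may have its own privacy budget. For any fixed number $d\ge3$ of numerical attributes, and budgets $t_1\le\dots\le t_d$ with $t_3\le 1/2$, we prove that the smallest class size that can be guaranteed for all tables is

$$\Theta\left(\frac1{t_1}+\frac1{t_2}\sqrt{\frac{\log(1/t_2)}{\log(2t_3/t_2)}}\right).$$

Thus, when two attributes have budget $t$, a third raises the class size above order $1/t$ unless its budget is larger by a power of $1/t$. The lower bound comes from explicit tables in which no smaller set of rows meets the budgets. The upper bound, whose constant is large, comes from a deterministic method using polynomially many arithmetic operations. We also determine the order of the worst-case discrepancy of three permutations when one of them is allowed a larger error than the other two.

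**Keywords.** Data Privacy, t-Closeness, Lower Bounds, Discrepancy of Permutations

## 1 Introduction

An organization that publishes records about people must keep readers from linking a person to a sensitive value. Deleting names does not achieve this, since columns such as age and postal code, the *quasi identifiers*, can single out a row. The usual remedy is to group the rows into *equivalence classes* and blur the quasi identifiers until the rows of a class look alike. The t-closeness principle of Li et al. [9] further asks that membership in a class reveal little: the sensitive values of the class must be within earth mover's distance $t$ of those of the table.

Bagai, Weber and Thammanna Gowda [1] argued that a table with several numerical sensitive attributes needs a separate budget for each, because some attributes are more sensitive than others. They set the goal of making the classes as small as those budgets permit. We determine how far any method can go toward that goal in the worst case.

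### 1.1 Related Work

Cao et al. [6] and Soria-Comas et al. [14] construct classes for one attribute. The latter show that, for large tables with distinct values, class size of order $1/t$ is necessary and sufficient. Liang and Yuan [10] prove optimal t-close anonymization NP-hard. Wang et al. [17] handle several attributes under one budget. The method of [1] handles separate budgets by cutting the space of sensitive values into boxes and sampling each box proportionally. Its class size is not bounded by any function of the budgets (see Section 4.4).

The closest mathematical work concerns coloring $n$ elements by $\pm1$ so that all prefix sums in several given orders are small. For two orders, error 1 is attainable (Spencer [15]; see also Knuth [8]). For a fixed number of orders, Bohus [4] obtained $O(\log n)$, and Newman, Neiman and Nikolov [13] showed this to be optimal already for three. Bansal and Nikolov [2] give a recent account. Franks [7] found six orders whose root-mean-square error is $\Omega(\sqrt{\log n})$, matching an upper bound implicit in Spencer, Srinivasan and Tetali [16].

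For fixed $d$, this last upper bound and repeated halving [12] give classes of size $O(\sqrt{\log(1/t_1)}/t_1)$. That estimate makes no use of the looser budgets. The lower bounds of [7, 13] do not settle the matter either. The earth mover's distance is a mean absolute error, which can be much smaller than a maximum or a root mean square. Moreover, those bounds say nothing once one order is allowed an error larger by a factor of $\log n$.

### 1.2 Our Contribution and Paper Organization

Let $d\ge3$ and $0<t_1\le\dots\le t_d$, with $t_3\le1/2$. With logarithms to base 2, put

$$H=\frac{\log(1/t_2)}{\log(2t_3/t_2)}\ \ge 1,\qquad W=\frac1{t_1}+\frac{\sqrt H}{t_2}.$$

We show that the smallest class size $\kappa(\mathbf t)$ that can be guaranteed for all tables satisfies

$$cW\ \le\ \kappa(\mathbf t)\ \le\ C\left(1+\frac{d^2t_2}{t_3}\right)W, \tag{1}$$

with absolute constants $c,C>0$. The two sides have the same order for fixed $d$, and uniformly in $d$ when $t_3\ge d^2t_2$. Some instances follow, for fixed $d$, fixed $0<\varepsilon<1$, and $t\to0$.

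| $t_1$ | $t_2$ | $t_3$ | Order of $\kappa$ |
|---|---|---|---|
| $t$ | $t$ | $t$ | $t^{-1}\sqrt{\log(1/t)}$ |
| $t$ | $t$ | $t\log^{100}(1/t)$ | $t^{-1}\sqrt{\log(1/t)/\log\log(1/t)}$ |
| $t$ | $t$ | $t^{1-\varepsilon}$ | $t^{-1}\varepsilon^{-1/2}$ |
| $t$ | $t\sqrt{\log(1/t)}$ | $t\sqrt{\log(1/t)}$ | $t^{-1}$ |

A slight relaxation of two budgets therefore restores the class size of a single attribute, whereas relaxing only one requires a polynomial factor.

We also show that if the third of three orders on $n$ elements may have $\rho\ge1$ times the error of the other two, then the best error that can be guaranteed for those two is $\Theta(1+\log n/\log 2\rho)$. The case $\rho=1$ is the result of [4, 13].

Section 2 fixes notation and proves two standard tools. Section 3 constructs the hard instances. Section 4 gives the matching method, and Section 5 concludes.

## 2 Mathematical Preliminaries

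### 2.1 Classes and Colorings

Let $T$ be a table whose $i$-th sensitive attribute has an ordered domain of $s_i\ge2$ values. A *class* is a nonempty set $E$ of rows. Let $E_{i,j}$ consist of the rows of $E$ whose $i$-th attribute is among the $j$ smallest values of its domain.

**Definition 1 (Closeness [1, 9]).** The *earth mover's distance* between classes $E$ and $E'$ in attribute $i$ is

$$\delta_i(E,E')=\frac1{s_i-1}\sum_{j=1}^{s_i-1}\left|\frac{|E_{i,j}|}{|E|}-\frac{|E'_{i,j}|}{|E'|}\right|.$$

For $\mathbf t=(t_1,\dots,t_d)$, the class $E$ is *$\mathbf t$-close* if $\delta_i(E,T)\le t_i$ for all $i$.

**Definition 2 (Guaranteed Class Size).** $\kappa(\mathbf t)$ is the least $K$ such that every table with $d$ numerical sensitive attributes has a partition into $\mathbf t$-close classes of at most $K$ rows each.

Budgets always satisfy the assumptions of Section 1.2.

**Definition 3 (Discrepancy).** A *coloring* $\chi$ assigns $\pm1$ to each element of a finite set, and $\chi(P)$ is its sum over a subset $P$. Given linear orders on the set, $D_i(\chi)$ is the maximum of $|\chi(P)|$ over prefixes $P$ of the $i$-th order. For $\rho\ge1$, let $\operatorname{disc}(n,\rho)$ be the maximum, over all triples of orders on $n$ elements, of

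$$\min_\chi\ \max\{D_1(\chi),\ D_2(\chi),\ D_3(\chi)/\rho\}.$$

### 2.2 Martingales

The first inequality below is of the kind given by Burkholder's weak-type estimate [5]. We include a direct proof.

**Lemma 4.** *Let $Y_0,\dots,Y_h$ be a martingale on a finite probability space, with $Y_0$ constant and $h\ge1$. Suppose that, given any past, the next increment has absolute value at least $\gamma>0$ with probability at least $1/6$. Then*

$$\mathbb E|Y_h|\ge\frac{\gamma\sqrt h}{28}\qquad\text{and}\qquad\max|Y_h|\ge\frac{\gamma h}{12}.$$

*Proof.* Put $A=\mathbb E|Y_h|$ and $\tau=2A+\gamma$. Let $\varphi(x)=x^2$ for $|x|\le\tau$, and $\varphi(x)=2\tau|x|-\tau^2$ otherwise. This function is convex and differentiable, and $0\le\varphi(x)\le2\tau|x|$. The quantity

$$\varphi(x+\xi)-\varphi(x)-\varphi'(x)\xi$$

is always nonnegative, and is at least $\gamma^2$ when $|x|\le2A$ and $|\xi|\ge\gamma$.

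Since $\mathbb E|Y_j|\le A$, we have $|Y_j|\le2A$ with probability at least $1/2$. Each step therefore raises $\mathbb E\varphi(Y_j)$ by at least $\gamma^2/12$, so $2A(2A+\gamma)\ge\gamma^2h/12$. If $A<\gamma\sqrt h/28$, the left side would be less than $15\gamma^2h/196$, a contradiction.

Given any past, the positive and negative parts of the next increment have equal means, each at least $\gamma/12$. Hence some path has all increments at least $\gamma/12$, and some path has all increments at most $-\gamma/12$. One of the two gives the second inequality. □

### 2.3 Circulations

A *circulation* on a directed multigraph assigns real values to the edges so that inflow equals outflow at each vertex. The circulations form a vector space. Its dimension, the *cycle rank*, is the number of edges, minus the number of vertices, plus the number of components. Degrees, cycles and components ignore directions, and a loop adds two to the degree.

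The *fractional graph* of an edge vector consists of its non-integer edges and their endpoints. The next lemma is the usual linear-algebraic rounding argument [3].

**Lemma 5.** *Given an edge vector $f$ and $B\ge0$ linear forms, one can find $f'$ with the same values of the forms, such that $\lfloor f\rfloor\le f'\le\lceil f\rceil$, the difference $f'-f$ is a circulation, and the fractional graph of $f'$ has cycle rank at most $B$. If $f$ is a circulation, that graph has no vertex of degree one.*

*Proof.* While the cycle rank exceeds $B$, some nonzero circulation on the fractional graph is annihilated by all the forms. Move in its direction until a further edge first becomes an integer. For the last assertion, inflow cannot equal outflow at a vertex of fractional degree one. □

## 3 Our Lower Bound

We order words lexicographically, as in [13], and find a combination of prefix sums that is a martingale, as in [7]. The new ingredient is a triple of orders for which the third has an arbitrarily small coefficient in that combination, while the increments stay bounded away from zero with constant probability.

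### 3.1 Three Orders

Let $m$ be a positive multiple of 3, let $q=2m$, and let $\Sigma=\{1,\dots,m\}\times\{0,1\}$. Order this alphabet in three ways:

$$\begin{aligned}
\prec_1&:\quad(1,0),(1,1),(2,0),(2,1),\dots,(m,0),(m,1);\\
\prec_2&:\quad(1,1),(1,0),(2,1),(2,0),\dots,(m,1),(m,0);\\
\prec_3&:\quad(1,0),(2,0),\dots,(m,0),(1,1),(2,1),\dots,(m,1).
\end{aligned}$$

Extend each order lexicographically to the set $\Sigma^h$ of words of length $h\ge1$.

For $z:\Sigma^h\to\mathbb R$ and a shorter word $\omega$, let $z(\omega)$ be the sum of $z$ over the words beginning with $\omega$. In particular, $z(\emptyset)$ is the total. Define

$$P_i(w)=\sum_{w'\prec_iw}z(w')+\frac{z(w)}2,\qquad
Q_i(w)=\frac12\sum_{w'\prec_iw}z(w')-\frac12\sum_{w'\succ_iw}z(w'),$$

and

$$G_z=\frac{(2m+1)P_1-(2m-1)P_2-4P_3}{2m}.$$

Let $g_z$ be the same combination of $Q_1,Q_2,Q_3$. Since $Q_i=P_i-z(\emptyset)/2$, the difference $G_z-g_z$ is constant. Each $P_i(w)$ is the mean of two consecutive prefix sums in order $i$, and

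$$|G_z|\le\tfrac76|P_1|+|P_2|+\tfrac2m|P_3|. \tag{2}$$

**Definition 6 (Rough Functions).** The function $z$ is *rough* if, for every word $\omega$ of length less than $h$ and every $a\in\{2,5,\dots,m-1\}$,

$$\big|z(\omega(a-1,1))-2z(\omega(a,1))+z(\omega(a+1,1))\big|\ge\tfrac14.$$

We first examine words of length one.

**Lemma 7.** *Let $h=1$. Then $g_z$ has mean zero on $\Sigma$. If $z$ is rough, then $|g_z|\ge1/20$ on at least one sixth of $\Sigma$.*

*Proof.* Let $r_i(s)$ be the rank of $s$ in order $i$, minus $(q+1)/2$. Exchanging sums gives $\sum_sQ_i(s)=-\sum_sr_i(s)z(s)$. For $s=(a,b)$, write $\bar a=a-(m+1)/2$ and $\bar b=b-1/2$. Then

$$r_1=2\bar a+\bar b,\qquad r_2=2\bar a-\bar b,\qquad r_3=\bar a+m\bar b.$$

Thus $(2m+1)r_1-(2m-1)r_2-4r_3=0$, which proves the first assertion.

Now write $u_a=z(a,0)$ and $v_a=z(a,1)$, and put

$$U_a=\sum_{a'<a}u_{a'}+\frac{u_a}2,\qquad V_a=\sum_{a'<a}v_{a'}+\frac{v_a}2.$$

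The three functions $P_i$ take the following values.

| Symbol | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|
| $(a,0)$ | $U_a+V_a-v_a/2$ | $U_a+V_a+v_a/2$ | $U_a$ |
| $(a,1)$ | $U_a+V_a+u_a/2$ | $U_a+V_a-u_a/2$ | $V_a+\sum_{a'}u_{a'}$ |

Hence, for constants $c_0,c_1$ independent of $a$,

$$\alpha_a:=g_z(a,0)=\frac{V_a-U_a}m-v_a+c_0,\qquad
\beta_a:=g_z(a,1)=\frac{U_a-V_a}m+u_a+c_1.$$

We have $V_{a-1}-2V_a+V_{a+1}=(v_{a+1}-v_{a-1})/2$, and similarly for $U$. Also, $\alpha_a+\beta_a=u_a-v_a+c_0+c_1$. Taking the second difference of $\alpha$ therefore gives

$$v_{a-1}-2v_a+v_{a+1}=-(\alpha_{a-1}-2\alpha_a+\alpha_{a+1})-\frac{\alpha_{a+1}+\beta_{a+1}-\alpha_{a-1}-\beta_{a-1}}{2m}.$$

In absolute value, the right side is at most $4+2/m<5$ times the maximum of $|g_z|$ on $\{a-1,a,a+1\}\times\{0,1\}$. For rough $z$ and $a=2,5,\dots,m-1$, this maximum is thus at least $1/20$. These six-element sets partition $\Sigma$. □

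**Proposition 8.** *If $z:\Sigma^h\to\mathbb R$ is rough and $w$ is uniform on $\Sigma^h$, then*

$$\mathbb E|G_z(w)|\ge\frac{\sqrt h}{560}\qquad\text{and}\qquad\max_w|G_z(w)|\ge\frac h{240}.$$

*Proof.* For a word $\omega$ of length less than $h$, let $z_\omega(s)=z(\omega s)$. This is a rough function on $\Sigma$. Group the words $w'$ in the definition of $Q_i(w)$ by the first position at which they differ from $w$. This yields

$$g_z(w)=\sum_{j=1}^hg_{z_{w_1\cdots w_{j-1}}}(w_j).$$

By Lemma 7, the partial sums form a martingale satisfying Lemma 4 with $\gamma=1/20$. Start that martingale at the constant $G_z-g_z$. □

### 3.2 Tables with No Small Close Class

We choose the multiplicities of the rows so that the error of every small class is rough, simply because a class contains a whole number of rows of each kind.

**Proposition 9.** *For every integer $K\ge q^h$, there is a table $T$ in which every class $E$ of at most $K$ rows satisfies*

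$$\tfrac76\delta_1(E,T)+\delta_2(E,T)+\tfrac2m\delta_3(E,T)\ \ge\ \frac{\sqrt h}{560K}.$$

*Proof.* Let $e(a,b)=-2$ if $a\equiv2\pmod3$, and $e(a,b)=1$ otherwise, so that $e$ sums to zero on $\Sigma$. For each $w\in\Sigma^h$, the table has

$$M(w)=12K+\sum_{j=1}^he(w_j)q^j$$

rows of *type* $w$. This integer is positive, since the sum is less than $3q^h$ in absolute value. For $i\le3$, attribute $i$ of such a row is the rank of $w$ under $\prec_i$. Any further attributes copy the first.

The table has $N=12Kq^h$ rows. For a word $\omega$ of length $j$,

$$M(\omega)=q^{h-j}\Big(12K+\sum_{l\le j}e(\omega_l)q^l\Big).$$

Consequently, each second difference in Definition 6 equals $6q^h$ when evaluated on $M$.

Let $E$ have at most $K$ rows, of which $n_E(w)$ have type $w$. Put $r=\lfloor K/|E|\rfloor$ and $k=r|E|$, so that $K/2<k\le K$. Define

$$z(w)=r\,n_E(w)-kM(w)/N.$$

Each second difference of $z$ in Definition 6 is an integer minus $k/(2K)$, and $k/(2K)\in(1/4,1/2]$. So $z$ is rough.

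The sum of $z$ over the first $j$ words of order $i$ is $k(|E_{i,j}|/|E|-|T_{i,j}|/N)$, and it vanishes for $j=0$ and $j=q^h$. Hence $\mathbb E|P_i(w)|\le K\delta_i(E,T)$. Now apply (2) and Proposition 8. □

This gives the left side of (1).

**Theorem 10.** *There is a table in which every $\mathbf t$-close class has at least $W/14000$ rows. In particular, $\kappa(\mathbf t)\ge W/14000$.*

*Proof.* We first obtain the bound $1/(3t_1)$, which is trivial if $t_1\ge1/3$. Otherwise take an integer $N\in[1/(2t_1),1/t_1)$, and a table of $N$ rows whose first attribute is binary, with one value occurring exactly once. A class without that value has $\delta_1=1/N>t_1$. A close class $E$ thus contains it, and $1/|E|\le1/N+t_1\le3t_1$.

If $H<22$, then $W<6/t_1$, and this table suffices.

Suppose $H\ge22$. Since $H\le\log(1/t_2)$, we have $t_2<2000^{-2}$. Put

$$\rho=t_3/t_2,\qquad m=3\lfloor\rho\rfloor,\qquad h=\lfloor H/6\rfloor,\qquad K=\left\lfloor\frac{\sqrt h}{2000\,t_2}\right\rfloor.$$

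As $q\le(2\rho)^3$, we get $q^h\le t_2^{-1/2}\le\sqrt h/(2000t_2)$, and hence $q^h\le K$. As $m\ge3\rho/2$, a $\mathbf t$-close class has

$$\tfrac76\delta_1+\delta_2+\tfrac2m\delta_3\le\tfrac72t_2<\frac{\sqrt h}{560K}.$$

In the table of Proposition 9, such a class therefore has at least $K+1$ rows. Since $h\ge H/12$, this exceeds $\sqrt H/(7000t_2)$. One of our two tables gives the stated bound. □

Both arguments remain valid if every row is repeated equally often. The hard tables can thus be made arbitrarily large.

### 3.3 Hard Permutations

For colorings, parity supplies the roughness.

**Proposition 11.** *For every $n\ge q^h$, there are three orders on $n$ elements for which every coloring satisfies*

$$\tfrac76D_1(\chi)+D_2(\chi)+\tfrac2mD_3(\chi)\ge h/60.$$

*Proof.* Assign a bit $p(\omega)$ to each word of length at most $h$, starting from $p(\emptyset)=0$. Let $p(\omega(a,1))=1$ exactly when $a\equiv1\pmod3$, and let $p(\omega(a,0))=0$ for $a>1$. Choose $p(\omega(1,0))$ so that $\sum_sp(\omega s)\equiv p(\omega)\pmod2$.

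Take the set $S=\{w\in\Sigma^h:p(w)=1\}$ with the three induced orders. Append $n-|S|$ further elements at the end of each order.

Given $\chi$, let $z=\chi/4$ on $S$ and $z=0$ on the rest of $\Sigma^h$. Then $4z(\omega)\equiv p(\omega)\pmod2$ for all $\omega$. Each second difference in Definition 6 is therefore an odd multiple of $1/4$, so $z$ is rough. As $|P_i|\le D_i(\chi)/4$, the claim follows from (2) and Proposition 8. □

For example, fix an integer $D\ge1$, let $h=130D+60$, and take $m$ as large as $n$ allows. Every coloring with $D_1,D_2\le D$ then has $D_3\ge m/2=\Omega(n^{1/h})$. Bounded error in two orders thus forces polynomial error in the third.

## 4 Our Method

We split the table repeatedly into halves, each split being found by rounding a fractional coloring in stages. In the block method of Bohus [4], a stage adds constant error and fixes a constant fraction of the remaining variables. To match Section 3, a stage must leave only about a $1/m$ fraction unfixed, while still adding constant error in the second order.

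In this section, $m=2^\ell$ with $\ell\ge1$.

### 4.1 Rounding Chords

**Definition 12 (Chord Systems).** A *chord system* consists of $n$ chords $e$, each with two ends $e^+$ and $e^-$, and an arrangement of the $2n$ ends on a line. A vector $x\in\mathbb R^n$ gives weight $\pm x_e$ to the end $e^\pm$. Let $S_p(x)$ be the total weight of the first $p$ ends, and let $\Phi(x)=\max_p|S_p(x)|$.

If the line is cut into intervals, called *cells*, the *cell graph* has the cells as vertices. Each chord $e$ is an edge from the cell of $e^-$ to that of $e^+$.

We first treat cell graphs with small components, using the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [11].

**Lemma 13.** *Suppose there are $V$ cells, each with at most $m$ ends, and each component of the cell graph has at most $\Lambda$ chords, where $\Lambda\ge1$. Given $y\in[0,1]^n$ and $B$ linear forms, one can find $y'\in[0,1]^n$ with the same values of the forms, with $\Phi(y'-y)\le2$, and with at most $(\ell+1)(V+B\Lambda)$ non-integer coordinates.*

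*Proof.* Apply Lemma 5 to $my$ on the cell graph, and divide by $m$. All but at most $V+B$ coordinates become multiples of $1/m$. The change has total weight zero in each cell and is at most $1/m$ in each coordinate, so it contributes at most 1 to $\Phi$. We *set aside* the exceptional chords, meaning that their values are never changed again.

For $s=\ell,\dots,1$, suppose that all values not set aside are multiples of $2^{-s}$. Consider the chords whose values are odd multiples. In the cell graph they decompose into edge-disjoint cycles and a forest. Set aside the forest, which has at most $V$ chords.

The other odd chords have an even number of ends in each cell. Pair these ends consecutively along the line, so that each pair lies within a cell. Chords and pairs now form disjoint alternating cycles $Z$, each with at most $\Lambda$ chords.

Traverse each $Z$. Let $\sigma_Z(e)$ be $1$ if $e$ is traversed from $e^-$ to $e^+$, be $-1$ if it is traversed the other way, and be $0$ if $e\notin Z$. Under $\sigma_Z$, the two ends of every pair have opposite weights.

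Choose coefficients $\theta_Z\in[-1,1]$ such that $\sum_Z\theta_Z\sigma_Z$ is annihilated by the forms and all but at most $B$ coefficients are $\pm1$. To do so, start at zero. While more than $B$ coefficients are interior, move those coefficients along a kernel vector until one reaches the boundary.

Add $2^{-s}\sum_Z\theta_Z\sigma_Z$ to the current vector. The result stays in $[0,1]^n$, since only odd multiples of $2^{-s}$ change. A prefix splits at most one pair, so the contribution to $\Phi$ is at most $2^{-s}$. Set aside the at most $B\Lambda$ chords on cycles with $|\theta_Z|<1$. All remaining values are multiples of $2^{-(s-1)}$.

At the end, only chords set aside can be non-integer. The total contribution to $\Phi$ is at most $1+\sum_s2^{-s}\le2$. □

We now remove the assumption on components. The idea is that either many distant parts of the fractional graph meet in cells, which lets us round long paths cheaply, or few do, in which case Lemma 13 applies.

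**Proposition 14.** *Given any chord system, $y\in[0,1]^n$ and $B\ge1$ linear forms, one can find $y'\in[0,1]^n$ with the same values of the forms, with $\Phi(y'-y)\le6$, and with at most $60\ell(n/m+m^3B)$ non-integer coordinates.*

*Proof.* Cut the line into at most $2n/m+1$ cells of at most $m$ ends each, and put $\lambda=m^2$.

*(a) The network.* Take the ends $1,\dots,2n$ as vertices. Each chord is an edge from $e^-$ to $e^+$ with value $y_e$. For $p<2n$, add an edge from $p$ to $p+1$ with value $S_p(y)$. These values form a circulation $f^0$.

We shall identify some pairs of vertices. Each pair lies in one cell, which is then called *used*, and no cell is used twice. We maintain a circulation $f$ on the resulting network, with $\lfloor f^0\rfloor\le f\le\lceil f^0\rceil$, whose chord values $\tilde y$ preserve the forms.

These conditions imply

$$\Phi(\tilde y-y)\le4. \tag{3}$$

To see this, view $f$ on the original network. Its net inflow is zero at unidentified vertices. At the two vertices of an identified pair, the net inflows are opposite, and each is at most 3 in absolute value because degrees are at most 3. The net inflows of vertices $1,\dots,p$ sum to $S_p(\tilde y)-f(p,p+1)$, and this prefix splits at most one identified pair. Finally, $|f(p,p+1)-S_p(y)|\le1$.

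*(b) Threads and junctions.* Apply Lemma 5 to the current network, and let $\Gamma$ be the fractional graph. If it is empty, we are done. Otherwise it has minimum degree at least two and cycle rank at most $B$.

Call its vertices of degree at least three *knots*. In each component that is a cycle, also designate one vertex as a knot. The knots cut $\Gamma$ into paths, possibly closed, called *threads*. A component of cycle rank $r\ge2$ has at most $3(r-1)$ threads, and a cycle has one. So the number $\tau$ of threads is at most $3B$. There are at most $\tau$ knots, since each has degree at least two.

Number the chords of $\Gamma$ consecutively from 1, thread after thread, and in order along each thread. A chord is *inner* if it is neither the first nor the last chord of its thread. The ends of an inner chord are not knots.

A *junction* is a pair of ends that belong to two inner chords and lie in the same unused cell. Greedily choose a maximal family of junctions, in distinct cells, such that the numbers of all the chords involved differ pairwise by more than $\lambda$. Let $J$ be its size, so that $2J$ distinct chords are involved.

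*(c) Many junctions.* If $J\ge14B$, identify the two ends of each chosen junction and return to (b). The vector $f$ is still a circulation. We claim that the next application of Lemma 5 makes at least $\lambda J/2$ chords integer.

The $2J$ chosen vertices cut the threads into $\tau+2J$ *pieces*. At most $2\tau\le6B$ pieces touch a knot. Every other piece lies between two chosen vertices of one thread, and so contains at least $\lambda$ chords.

After the identifications, the pieces are the edges of a graph with at most $\tau+J$ vertices, whose cycle rank is therefore at least $J$. The next fractional graph has no vertex of degree one, so it is a union of whole pieces. Its cycle rank is at most $B$, and removing a piece lowers the cycle rank by at most one. Hence at least $J-B$ pieces become integer. At least $J-7B\ge J/2$ of them touch no knot, which proves the claim.

Integer values never change in this process. Thus at most $2n/\lambda$ cells are ever used, and the loop terminates.

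*(d) Few junctions.* Suppose $J<14B$. Set aside the following chords of $\Gamma$:

1. those with an end in a used cell or in the cell of a chosen junction, at most $2n/m+14mB$ in all;
2. those that are not inner, at most $6B$;
3. those numbered within $\lambda$ of a chord of a chosen junction, at most $28B(2\lambda+1)$;
4. those whose number $p$ has $\lceil p/\lambda\rceil$ divisible by $m$, at most $n/m$.

Together these are at most $3n/m+47m^3B$ chords.

If two remaining chords of $\Gamma$ have ends in a common cell, their numbers differ by at most $\lambda$. Otherwise, by rules 1–3, they would extend the maximal family. Rule 4 removes $\lambda$ consecutive numbers out of every $m\lambda$. Hence each component of the cell graph of the remaining chords has at most $m\lambda=m^3$ chords.

Apply Lemma 13 to these chords, holding all others fixed. With (3), this gives $\Phi(y'-y)\le6$. The number of non-integer coordinates is at most

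$$\frac{3n}m+47m^3B+(\ell+1)\Big(\frac{2n}m+1+m^3B\Big)\le60\ell\Big(\frac nm+m^3B\Big).\qquad\square$$

### 4.2 Finding a Coloring

From now on, let $m\ge2^{26}$, so that $300\ell\le\sqrt m$. Put

$$R(n)=1+\frac{\log n}{\log m},\qquad L=dm^4,\qquad L_2=3,\qquad L_i=L\quad(i\ge3).$$

**Proposition 15.** *Let $d\ge3$ orders on $n$ elements be given. For each $i\ge2$, let $\nu_i$ be a probability distribution on the prefixes of order $i$. One can find a coloring with $D_1(\chi)\le1$ such that, for all $i\ge2$,*

$$D_i(\chi)\le9L_iR(n)\qquad\text{and}\qquad\mathbb E_{P\sim\nu_i}|\chi(P)|\le9L_i\sqrt{R(n)}.$$

*Proof.* If $n$ is odd, color the last element of order 1 arbitrarily and remove it. As in the coloring of two orders [15], pair the elements consecutively in order 1. Regard the pairs as chords, with order 2 as the line.

A vector $y$ defines the fractional coloring $\chi_y(e^\pm)=\pm(2y_e-1)$. Any $y$ with entries in $\{0,1\}$ gives $D_1\le1$. We start with all $y_e=1/2$, so that $\chi_y=0$.

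While the number $n'$ of non-integer chords exceeds $L$, apply Proposition 14 to those chords, with forms expressing two requirements:

- For each $i\ge3$, cut their $2n'$ ends, in order $i$, into consecutive blocks of size $L$, the last possibly shorter. The sum of $\chi_y$ on each block must not change.
- For each $i\ge2$, the change in the function $P\mapsto\chi_y(P)$ must be orthogonal, with respect to $\nu_i$, to that function at the start of the stage.

This takes $B\le2n'/m^4+2d\le4n'/m^4$ forms. At most $300\ell n'/m\le n'/\sqrt m$ chords stay non-integer, so there are at most $2R(n)$ stages.

A stage changes each prefix sum by at most 12 in order 2. In each later order, the change is at most $2L$, since only one block can contribute. By orthogonality, the root mean squares under $\nu_i$ after all stages are at most $12\sqrt{2R(n)}$ and $2L\sqrt{2R(n)}$, respectively.

When $n'\le L$, form the network of step (a) on the non-integer chords and apply Lemma 5 with $B=0$. The resulting fractional graph is a forest without leaves, and is thus empty. Prefix sums change by at most 2 in order 2, and by at most $4L$ in later orders. Restoring the removed element adds at most 1. Summing these contributions gives both bounds. □

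Given $\rho\ge1$, let $m_\rho$ be the largest power of two not exceeding $2^{26}\rho^{1/8}$. Then

$$m_\rho\ge2^{26},\qquad m_\rho^4\le2^{104}\sqrt\rho,\qquad\log m_\rho\ge\tfrac18\log2\rho. \tag{4}$$

**Theorem 16.** *For all $n\ge1$ and $\rho\ge1$, with absolute implied constants,*

$$\operatorname{disc}(n,\rho)=\Theta\left(1+\frac{\log n}{\log2\rho}\right).$$

*Proof.* The upper bound follows from Proposition 15 with $d=3$ and $m=m_\rho$, together with (4).

For the lower bound, let $h=\lfloor\log n/(3\log2\rho)\rfloor$. If $h\ge1$, use Proposition 11 with its parameter $m$ equal to $3\lfloor\rho\rfloor$. This gives $\frac72\operatorname{disc}(n,\rho)\ge h/60$. In every case, $\operatorname{disc}(n,\rho)\ge1$. □

### 4.3 Generating the Partition

We pass from colorings to classes by repeated halving [12]. Let $\rho=t_3/t_2$ and $m=m_\rho$, and put

$$A=30\cdot2^{104}\max\{1,d/\sqrt\rho\},\qquad K=\left\lceil\frac4{t_1}+\frac{5A^2\sqrt H}{t_2}\right\rceil.$$

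SPLIT-TABLE$(S)$

1. **if** $|S|\le K$, **return** $\{S\}$
2. let order $i$ sort $S$ by attribute $i$, breaking ties arbitrarily
3. let $\nu_i$ be the distribution of $S_{i,j}$, for $j$ uniform in $\{1,\dots,s_i-1\}$
4. color $S$ by Proposition 15, and let $S^+$ and $S^-$ be the color classes
5. **return** SPLIT-TABLE$(S^+)\ \cup$ SPLIT-TABLE$(S^-)$

The next theorem gives the right side of (1).

**Theorem 17.** *SPLIT-TABLE$(T)$ partitions $T$ into $\mathbf t$-close classes of at most $K$ rows. Hence $\kappa(\mathbf t)\le C(1+d^2t_2/t_3)W$ for an absolute constant $C$.*

*Proof.* Consider a split of a set $S$ with $n$ rows. Since $|\chi(S)|\le1$, the parts have $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ rows. For any $P\subseteq S$,

$$\left|\frac{|S^\pm\cap P|}{|S^\pm|}-\frac{|P|}n\right|=\frac{\big|\chi(P)-\chi(S)|P|/n\big|}{n\pm\chi(S)}\le\frac{|\chi(P)|+1}{n-1}.$$

Therefore

$$\delta_1(S^\pm,S)\le\frac2{n-1},\qquad\delta_i(S^\pm,S)\le\frac{10L_i\sqrt{R(n)}}{n-1}\quad(i\ge2).$$

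If no split occurs, the only class is $T$, which is close. Otherwise let $E$ be a returned class, and let $n_0<n_1<\cdots$ be the sizes of its proper ancestors in the recursion. We have $K+1\le n_0\le2K+1$ and $|n_{j+1}-2n_j|\le1$. It follows that $n_j-1\ge2^jK$ and $n_j\le2^{j+2}K$, and so $R(n_j)\le R(K)(1+(j+2)/26)$.

Since $\sum_{j\ge0}2^{-j}\sqrt{1+(j+2)/26}<3$, the triangle inequality gives

$$\delta_1(E,T)\le\frac4K\le t_1,\qquad\delta_i(E,T)\le\frac{30L_i\sqrt{R(K)}}K\quad(i\ge2).$$

By (4), $30L_2\le A$ and $30L_i\le A\rho$ for $i\ge3$. It thus suffices to show that $A\sqrt{R(K)}\le Kt_2$.

Write $x=Kt_2$, so that $x\ge5A^2\sqrt H$. By (4), $R(K)\le1+8H+\log x\le9H+x$. Consequently,

$$A^2R(K)\le9A^2H+A^2x\le\tfrac9{25}x^2+\tfrac15x^2<x^2.\qquad\square$$

### 4.4 Complexity and Comparison with Fragmentation

Let $T$ have $N$ rows. There are fewer than $N$ splits, each with $O(\log N)$ stages. A stage is run only when $m<N$. It uses $O(N)$ applications of Lemma 5 and $O(\log N)$ rounds in Lemma 13. Each of these needs $O(N)$ Gaussian eliminations on systems of size $O(N)$, and the remaining steps are elementary graph operations. Given $K$ and $m$, the method is thus deterministic and uses a number of arithmetic operations polynomial in $N$ and $d$.

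For comparison, suppose $\sum_it_i<1/2$, and let the table contain every combination of domain values exactly once. The method of [1] charges a box of probability mass $\mu$ its largest possible distance in each attribute. On this table, the charge is $\mu/2$ in every attribute in which the box spans more than one value. The charges for attribute $i$ must total at most $t_i$, so boxes with more than one row have total mass at most $2\sum_it_i<1$.

Some box therefore contains exactly one row. That method produces as many classes as the greatest common divisor of the box counts, so it returns the whole table as one class, however large the domains are. The bound of Theorem 17 does not depend on the table.

## 5 Conclusions

For a fixed number $d\ge3$ of numerical sensitive attributes, with $t_3\le1/2$, the three smallest budgets determine the worst-case class size up to a constant factor. They play different roles. The first contributes only $1/t_1$. The second carries the factor $\sqrt H$, and the third enters only through the logarithm of its ratio to the second.

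Some questions remain. When $d$ grows and $t_3/t_2$ is small, our bounds differ by a factor of order $1+d^2t_2/t_3$. The constant in Theorem 17 is far too large for practical use, and we have not tried to reduce it. Finally, we have measured utility by class size alone. It would be useful to obtain classes of the same order of size that also keep similar quasi identifiers together.
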